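# On the Copy Complexity of Local State Discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal quantum states can be told apart without error, but separated parties who communicate only classically may need several copies to do so. For $N$ arbitrary orthogonal pure states, the best known general bound has been $N-1$ copies. We show that the worst case for two parties is $\Theta(\sqrt N)$ copies, whatever the local dimensions. For any fixed number $p\ge2$ of parties it is $\Theta(N^{1-1/p})$. The protocol rests on an approximate form of the equalization argument from the analysis of dropout. The lower bound holds even for separable measurements.

## 1. Introduction

When a quantum system is divided among distant laboratories, the available measurements are those built from local operations and classical communication (LOCC). Bennett et al. (1999) found orthogonal states that no such measurement distinguishes. Two copies were enough in all their examples, and they asked whether more can ever be necessary. Walgate et al. (2000) proved that any two orthogonal pure states can be distinguished from one copy, with the parties measuring in turn, in any order. Each copy can therefore rule out one candidate, and $N-1$ copies suffice for $N$ states. They raised the question of how many copies are really required.

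Better upper bounds are known for special families. For product states, Shu (2021) improved the constant, and Guo and Li (2022) obtained $o(N)$ using Ramsey theory. For maximally entangled states of two parties, Lim (2026) showed that a constant number of copies is enough. In the other direction, Banik et al. (2021) found two-qubit bases that need three copies if the copies are measured one at a time. For a fixed number of parties, we know of no earlier general upper bound below $N-1$, and of no lower bound polynomial in $N$ when copies may be measured jointly.

We study the following problem. Let $\psi_1,\dots,\psi_N$ be known orthonormal vectors in $H_1\otimes\dots\otimes H_p$, where the $H_\ell$ have arbitrary finite dimensions. The parties receive $\psi_i^{\otimes k}$ for an unknown $i$. Party $\ell$ may act on all of $H_\ell^{\otimes k}$, and the parties may exchange finitely many classical messages. They must output $i$ with certainty. Let $c_p(N)$ be the least $k$ for which this is possible for every such family.

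**Theorem 1.1.** For every $p\ge2$ there is a constant $C_p$ such that, for all $N\ge2$,
$$\frac{N-1}{p\,\lceil N^{1/p}\rceil}\;\le\;c_p(N)\;\le\;C_p\,N^{1-1/p}.$$
The lower bound remains valid if all separable measurements are allowed.

Our starting point is an idea from the analysis of dropout by Mianjy, Arora and Vidal (2018). The loss of a tied linear autoencoder depends on its weight matrix $X$ only through $XX^\top$. They use the freedom to refactor this product to *equalize* the network, so that every column has the average squared norm. A rank-one measurement is also a factorization, namely $XX^*=I$, with one column for each outcome. A protocol without error is only as good as its worst outcome, so we again want every column to behave like an average one. We develop this in three steps.

1. We prove that any property held by a Gaussian vector with probability above $35/36$ can be imposed on *all* outcomes of some measurement.
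2. We use such measurements to rule out $\Omega_p(n^{1/p})$ candidates per copy whenever $n$ orthogonal candidates remain.
3. We construct families for which this rate is optimal up to a constant.

Section 2 introduces equalized measurements, and Section 3 turns them into two exclusion procedures. Section 4 shows that one of the two always applies, which gives Algorithm 1, and presents the matching lower bound. Section 5 specializes to entangled states of two parties. The proofs are in the appendices.

> **Algorithm 1: Discrimination by batch exclusion**
>
> **Input:** the list $\psi_1,\dots,\psi_N$ and copies of the unknown state.
> 1. While the list is longer than a constant depending on $p$:
>    - find a separated or a clustered subfamily (Theorem 4.2);
>    - apply the corresponding procedure to fresh copies (Theorem 3.2 or 3.4);
>    - delete the excluded states from the list.
> 2. Exclude the remaining states one per copy, as in Walgate et al. (2000), until one is left.
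>
> **Output:** the last state on the list.

### 1.1 Notation

We write $[p]=\{1,\dots,p\}$. Norms are Euclidean for vectors and spectral for operators. A Gaussian vector $g$ has independent standard complex normal entries, so $\mathbb E\,gg^*=I$.

A measurement is a finite family of positive semidefinite operators that sum to $I$. It is *separable* if each operator is a nonnegative combination of projectors onto product vectors. Every LOCC measurement is separable. An outcome *excludes* a state if it has probability zero under that state. In particular, the true state is never excluded.

For a state $\psi$ and $T\subseteq[p]$, let $\rho_\psi^T$ be its marginal on the parties in $T$. Let $F_T$ swap the registers of those parties between two systems. The *overlap on $T$* is
$$o_T(\psi,\psi')=\operatorname{Tr}(\rho^T_\psi\rho^T_{\psi'})=\langle\psi\otimes\psi',F_T(\psi\otimes\psi')\rangle\in[0,1].$$
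It is multiplicative under tensor products, with $o_\emptyset=1$ and $o_{[p]}=|\langle\psi,\psi'\rangle|^2$.

Once a party $\ell$ has been singled out, a tuple $x=(x_a)_{a\ne\ell}$ of vectors of the other parties defines the contraction $\psi(x)=\big(\bigotimes_{a\neq\ell}x_a^*\otimes I_\ell\big)\psi\in H_\ell$. This is the unnormalized state of party $\ell$ after the others obtain the outcomes $x_a$.

## 2. Equalized measurements

Consider first two orthogonal states of two parties. The inner product $\langle\psi(x),\psi'(x)\rangle$ equals $x^*Ax$ for a matrix $A$ of trace zero, so it vanishes on average over $x$. Every such matrix has zero diagonal in some orthonormal basis (see Fillmore, 1969). If the first party measures in that basis, the inner product vanishes for every outcome, and the second party can finish. This is the protocol of Walgate et al. (2000); see also George and Alhejji (2026). The real symmetric case of the same matrix fact underlies the equalizer of Mianjy et al. (2018, Theorem 2.2).

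With $N$ states there are $\binom N2$ matrices, and they cannot in general be equalized exactly in one basis. We therefore allow more outcomes than dimensions, and ask only that every outcome be typical.

**Definition 2.1 (Equalizer of a set).** An *equalizer* of $\Omega\subseteq\mathbb C^d$ is a finite family of vectors $x_j\in\Omega$ and weights $w_j>0$ such that $\sum_jw_jx_jx_j^*=I$.

**Theorem 2.2.** Let $\Omega\subseteq\mathbb C^d$ be a Borel set and let $g$ be Gaussian. If $\Pr(g\notin\Omega)<1/36$, then $\Omega$ has an equalizer.

The constant does not depend on $d$. The proof combines separation of convex sets with the fourth moment method (Berger, 1997). Moment comparisons have been used in a related way to locate a mean inside a random convex hull (Hayakawa et al., 2023).

**Corollary 2.3.** Let $\Omega\subseteq\mathbb C^{d_1}\times\dots\times\mathbb C^{d_r}$ be a Borel set, and suppose that $\Pr((g_1,\dots,g_r)\notin\Omega)<36^{-r}$ for independent Gaussians. Then $r$ parties can measure in turn so that every joint outcome has an operator proportional to $\bigotimes_a x_ax_a^*$ with $(x_1,\dots,x_r)\in\Omega$.

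Approximate equalization leaves the last party with states that are only nearly orthogonal. This is still enough for exact exclusion.

**Lemma 2.4.** Let $V_1,\dots,V_m$, with $m\ge2$, be subspaces of a finite-dimensional Hilbert space. Suppose that $|\langle\phi,\phi'\rangle|\le1/m$ for all unit vectors $\phi\in V_c$, $\phi'\in V_{c'}$ with $c\ne c'$. Then there is a measurement each of whose outcomes excludes all vectors of $V_c$, for all but at most two indices $c$.

For lines, the lemma follows from two known facts. Diagonally dominant matrices have factor width at most two (Boman et al., 2005), and the factor width of a Gram matrix is the optimal size of an error-free list of guesses (Johnston et al., 2025). We need the block version.

## 3. Excluding many states at once

In both procedures below, one party $\ell$ measures last, using Lemma 2.4. The others measure first, using Corollary 2.3. Neither procedure assumes that the true state belongs to the subfamily being tested.

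### 3.1 Separated families

**Definition 3.1 (Separated family).** A family of states is *$\beta$-separated at $\ell$* if $o_T(\psi,\psi')\le\beta$ for all distinct members $\psi,\psi'$ and all $T\ni\ell$.

**Theorem 3.2.** There is a constant $A_p\ge1$ with the following property. If $n\ge2$ states are $\beta$-separated at $\ell$, where $0<\beta<1$, then an LOCC measurement on $\lceil A_p\ln n/\ln(1/\beta)\rceil$ copies always excludes all but at most two of them.

### 3.2 Clustered families

Theorem 3.2 spends a logarithmic number of copies. To avoid losing this factor, we must be able to exclude a whole group of states for the price of each single one. This is possible when the states in a group look almost the same to party $\ell$.

**Definition 3.3 (Approximate factor, clustered family).** A unit vector $\chi$ of the parties in $T$ is an *$\eta$-factor* of $\psi$ if $\|\psi-\chi\otimes\phi\|\le\eta$ for some unit vector $\phi$ of the other parties.

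Put $\kappa=1/(800p^2)$. A family is *$(m,q)$-clustered at $\ell$* if it consists of $m$ disjoint groups of $q$ states, and there are unit vectors $\chi_1,\dots,\chi_m\in H_\ell$ such that

- $|\langle\chi_c,\chi_{c'}\rangle|\le1-\kappa$ for $c\ne c'$, and
- $\chi_c$ is a $q^{-p-1}$-factor of every state in group $c$.

**Theorem 3.4.** There are integers $K_p,q_p$ with the following property. Let $q\ge q_p$ and $2\le m\le2^q$. For every $(m,q)$-clustered family, an LOCC measurement on $K_pq$ copies always excludes at least $(m/2-2)q$ of its members.

The difficulty is that vectors close to $\chi_c^{\otimes k}$ can span directions far from $\chi_c^{\otimes k}$. We show that a vector in the span of $q$ such product vectors has negligible weight on components that depart from $\chi_c$ in $2q$ or more positions. If $k$ is a large multiple of $q$, the remaining positions make the spans of different groups nearly orthogonal.

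## 4. Geometry of orthogonal families

### 4.1 Every family can be reduced quickly

Orthogonality enters the batch procedures through one observation: approximate factors that cover all the parties determine the state.

**Lemma 4.1.** Let $T_1,\dots,T_r$ cover $[p]$, with $r\le p$, and let $\chi_a$ be a unit vector of the parties in $T_a$. In an orthonormal family, at most one state has all of $\chi_1,\dots,\chi_r$ as $\frac1{10p}$-factors.

Consequently, a family without a large separated subfamily consists mostly of nearly product states arranged on a $p$-dimensional grid. Some side of that grid must be long.

**Theorem 4.2.** Let $n$ be sufficiently large in terms of $p$. Put $q=\lceil\log_2n\rceil$ and $\delta=q^{-2p-2}/4$. Every orthonormal family of $n$ states contains, for some party $\ell$, either

(a) a subfamily of at least $n^{1/p}q/\delta$ states that is $(1-\delta)$-separated at $\ell$, or

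(b) a subfamily that is $(m,q)$-clustered at $\ell$, with $m\ge(n/2)^{1/p}$.

In both cases, Section 3 excludes $\Omega_p(n^{1/p})$ states per copy. Summing over the stages of Algorithm 1 gives the upper bound in Theorem 1.1.

**Remark 4.3 (Memory).** No stage uses more than $O_p((\log N)^{2p+3})$ copies. Hence the parties never need to measure more than polylogarithmically many copies jointly.

### 4.2 Some families cannot be reduced faster

**Theorem 4.4.** Let $k\ge1$ and $2\le N\le m^p$. There are $N$ orthonormal states in $(\mathbb C^{m+1})^{\otimes p}$ such that every separable measurement on $k$ copies has an outcome that excludes at most $pmk$ of them.

We start from a product basis and tilt each factor of the $i$-th state by $\varepsilon_i$ toward a common extra direction. A product outcome can then exclude a state only by placing a root of a local polynomial near $\varepsilon_i$, and some outcome has only $pmk$ roots available. Tilting destroys orthogonality. However, if the $\varepsilon_i$ decrease fast enough, orthogonality can be restored by corrections too small to affect the count.

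For example, there are $22$ orthogonal states in $\mathbb C^6\otimes\mathbb C^6$ that no separable measurement distinguishes from two copies.

## 5. Entangled states of two parties

The hard families of Theorem 4.4 are almost unentangled. For two parties this is necessary.

**Corollary 5.1.** Suppose each of $N\ge2$ orthogonal bipartite states has marginal purity $\operatorname{Tr}\rho^2\le2^{-E}$, where $E>0$. Then $\lceil A_2(\log_2N)/E\rceil+1$ copies suffice for perfect discrimination by LOCC.

**Theorem 5.2.** For all sufficiently large $d$, every orthogonal family of maximally entangled states in $\mathbb C^d\otimes\mathbb C^d$ can be perfectly distinguished from six copies, with one message in each direction.

The closest earlier result is due to Lim (2026, Corollary 1). It gives a universal constant for maximally entangled families, and nine copies for large $d$, with the same pattern of messages. Our results go further in three ways: (I) nine is lowered to six; (II) a constant number of copies suffices whenever $E=\Omega(\log N)$, even if the marginals are neither equal nor flat; and (III) without any assumption on entanglement, Theorem 1.1 gives the optimal order.

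## 6. Discussion

Recent work has examined both the power and the limits of measuring copies jointly. Li, Wang and Zheng (2026) show, among other results, that certain stabilizer bases of growing systems need unboundedly many copies when these are measured separately, but at most three when they are measured jointly. Bandyopadhyay (2026) separates the two models for separable measurements on two qubits. We have determined the worst-case order in the joint model for every fixed number of parties. This answers the question of Walgate et al. up to a factor depending only on $p$. It also shows that, already for two parties, the answer to the question of Bennett et al. is positive with any constant in place of two.

Our constants are large, and the upper bound is not intended for a growing number of parties. The lower bound concerns error exactly zero, and the error that its proof forces is extremely small. Two natural questions remain: 1) whether $c_2(N)/\sqrt N$ converges, given that its lower limit is at least $1/2$; and 2) whether $O(\sqrt N)$ copies suffice for two parties who must measure them one at a time.

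## A. Auxiliary Lemmas

**Lemma A.1.** Fix a party $\ell$, and let $g=(g_a)_{a\ne\ell}$ be independent Gaussians. For any vector $v$, unit vectors $\psi,\psi'$ and $\tau>0$:

(i) $\mathbb E\|v(g)\|^2=\|v\|^2$;

(ii) $\Pr(\|\psi(g)\|^2<\tau^{p-1})\le3p\tau$;

(iii) $\mathbb E|\langle\psi(g),\psi'(g)\rangle|^2=\sum_{T\ni\ell}o_T(\psi,\psi')$.

*Proof.* Part (i) follows from $\mathbb E\,g_ag_a^*=I$.

For (ii), contract one party at a time. Conditionally on the earlier contractions, the next one multiplies the squared norm by $Z=\sum_j\mu_j\xi_j$. Here the $\xi_j$ are independent exponential variables of mean one, and the $\mu_j\ge0$ are squared Schmidt coefficients, which sum to one. Thus
$$\Pr(Z<\tau)\le e\,\mathbb E\,e^{-Z/\tau}=e\prod_j(1+\mu_j/\tau)^{-1}\le e\tau .$$
A union bound over the $p-1$ contractions gives (ii).

For (iii), write
$$|\langle\psi(g),\psi'(g)\rangle|^2=\Big\langle\psi\otimes\psi',\Big(F_{\{\ell\}}\otimes\bigotimes_{a\ne\ell}(g_ag_a^*)^{\otimes2}\Big)(\psi\otimes\psi')\Big\rangle .$$
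Substitute $\mathbb E(g_ag_a^*)^{\otimes2}=I+F_{\{a\}}$ and expand the product. ∎

**Lemma A.2.** Let $\chi$ be a unit vector, let $P=I-\chi\chi^*$, and let $0<\lambda\le1$. Let $V$ be spanned by at most $q$ vectors $b_i=b_{i1}\otimes\dots\otimes b_{ik}$, whose factors are unit vectors with $\|Pb_{it}\|\le\theta:=\lambda/(2q)$. For $S\subseteq[k]$, let $P_S$ act as $P$ on the positions in $S$ and as the identity elsewhere. Then every unit vector $\phi\in V$ satisfies
$$\|P_S\phi\|\le\lambda^{|S|-q}.$$

*Proof.* By repeating a vector, we may assume that there are exactly $q$ of them. We use induction on $|S|$. The claim is trivial for $|S|\le q$.

Suppose $|S|>q$, and choose distinct positions $t_1,\dots,t_q\in S$. Write $I-b_{it_i}b_{it_i}^*=P+\Delta_i$. Then
$$\|\Delta_i\|=\|\chi\chi^*-b_{it_i}b_{it_i}^*\|=\|Pb_{it_i}\|\le\theta .$$
Let $R$ act as $P+\Delta_i$ on position $t_i$ for each $i$, as $P$ on the rest of $S$, and as the identity outside $S$. The factor at $t_i$ annihilates $b_i$, so $R\phi=0$.

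Expand $R$. The term containing no $\Delta_i$ is $P_S$, so the induction hypothesis gives
$$\|P_S\phi\|\le\sum_{\emptyset\ne J\subseteq\{t_1,\dots,t_q\}}\theta^{|J|}\,\|P_{S\setminus J}\phi\|\le\lambda^{|S|-q}\Big[\Big(1+\frac1{2q}\Big)^q-1\Big].$$
The bracket is at most $\sqrt e-1<1$. ∎

## B. Proofs of Theorems in Section 2

*Proof of Theorem 2.2.* Let $\mathcal K$ be the cone of finite nonnegative combinations of the matrices $xx^*$ with $x\in\Omega$. Suppose that $I\notin\mathcal K$. Disjoint nonempty convex sets in a finite-dimensional space can be weakly separated, whether or not they are closed. Since $\mathcal K$ is a cone, we obtain a nonzero Hermitian matrix $A$ with
$$\operatorname{Tr}A\le0,\qquad x^*Ax\ge0\quad\text{for all }x\in\Omega .$$
Scale $A$ so that its eigenvalues satisfy $\sum_j\mu_j^2=1$. Put
$$Y=g^*Ag-\operatorname{Tr}A=\sum_j\mu_j(\xi_j-1),$$
where the $\xi_j$ are independent exponential variables of mean one. Since $\mathbb E(\xi_j-1)^2=1$ and $\mathbb E(\xi_j-1)^4=9$,
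$$\mathbb EY=0,\qquad\mathbb EY^2=1,\qquad\mathbb EY^4=3+6\sum_j\mu_j^4\le9 .$$
Hölder's inequality gives $1\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$, so $\mathbb E|Y|\ge1/3$. As $Y$ is centered, Cauchy–Schwarz yields
$$\tfrac16\le\mathbb E\big[|Y|\,\mathbf 1_{Y<0}\big]\le\Pr(Y<0)^{1/2}.$$
But $Y<0$ implies $g^*Ag<0$, and hence $g\notin\Omega$. So $\Pr(g\notin\Omega)\ge1/36$, a contradiction. ∎

*Proof of Corollary 2.3.* We use induction on $r$. The case $r=1$ is Theorem 2.2. For $r>1$, consider the Borel set
$$\Omega_1=\{x_1:\ \Pr((x_1,g_2,\dots,g_r)\notin\Omega)<36^{-(r-1)}\}.$$
By Fubini's theorem and Markov's inequality, $\Pr(g_1\notin\Omega_1)<1/36$. The first party measures with an equalizer of $\Omega_1$ and announces the outcome $x_1$. The others apply the induction hypothesis to the section of $\Omega$ at $x_1$. ∎

*Proof of Lemma 2.4.* Let $J$ map the external direct sum $\bigoplus_cV_c$ into the ambient space by adding the components. The matrix $G=J^*J$ has identity blocks on its diagonal, and $\|G_{cc'}\|\le1/m$ for $c\ne c'$.

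For $c<c'$, let $G^{(cc')}$ equal
$$\begin{pmatrix}\frac1{m-1}I&G_{cc'}\\[2pt] G_{c'c}&\frac1{m-1}I\end{pmatrix}$$
on $V_c\oplus V_{c'}$, and zero elsewhere. These matrices are positive semidefinite and sum to $G$. In particular, each vanishes on $\ker J$.

Let $J^+$ be the pseudoinverse of $J$, and put $M_{cc'}=(J^+)^*G^{(cc')}J^+\succeq0$. Then $J^*M_{cc'}J=G^{(cc')}$. Hence $\langle\phi,M_{cc'}\phi\rangle=0$ whenever $\phi\in V_{c''}$ and $c''\notin\{c,c'\}$.

The operators $M_{cc'}$ sum to the projector $JJ^+$ onto $\sum_cV_c$. We complete the measurement with $I-JJ^+$, which excludes every vector of every $V_c$. ∎

## C. Proofs of Theorems in Section 3

*Proof of Theorem 3.2.* Let $k$ be the stated number of copies, so that $\beta^k\le n^{-A_p}$. For $x=(x_a)_{a\ne\ell}$ with $x_a\in H_a^{\otimes k}$, put $b_i(x)=\psi_i^{\otimes k}(x)$. Lemma A.1(iii) gives, for $i\ne j$,
$$\mathbb E|\langle b_i(g),b_j(g)\rangle|^2=\sum_{T\ni\ell}o_T(\psi_i,\psi_j)^k\le2^pn^{-A_p}.$$
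Set $\tau=36^{-p}/(3pn)$. Let $\Omega$ be the set of $x$ such that
$$\|b_i(x)\|^2\ge\tau^{p-1}\ \text{ for all }i,\qquad|\langle b_i(x),b_j(x)\rangle|\le\tau^{p-1}/n\ \text{ for all }i\ne j .$$
By Lemma A.1(ii), Markov's inequality and a union bound,
$$\Pr(g\notin\Omega)\le36^{-p}+2^p\,n^{4-A_p}\,\tau^{-2(p-1)}.$$
The last term is $n^{2p+2-A_p}$ times a constant depending only on $p$. Choose $A_p$ so that this term is at most $36^{-p}$ for every $n\ge2$. Then $\Pr(g\notin\Omega)<36^{-(p-1)}$.

By Corollary 2.3, the parties other than $\ell$ can measure so that their outcome $x$ always lies in $\Omega$. If the true state is $\psi_i$, party $\ell$ then holds a multiple of $b_i(x)$. The lines spanned by these $n$ vectors satisfy the hypothesis of Lemma 2.4, which completes the protocol. ∎

*Proof of Theorem 3.4.* Fix an integer $K=K_p\ge6$ such that
$$(eK/2)^4(1-\kappa)^{K-4}\le1/8. \tag{1}$$
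Put $k=Kq$, $\lambda=2^{-K}$, $\theta=\lambda/(2q)$ and $P_c=I-\chi_c\chi_c^*$.

**Step 1: equalizing each copy.** Let $x=(x_a)_{a\ne\ell}$, now with $x_a\in H_a$. Call a state $\psi$ in group $c$ *bad for $x$* if $\psi(x)=0$ or $\|P_c\psi(x)\|>\theta\|\psi(x)\|$.

Since $\chi_c$ is a $q^{-p-1}$-factor of $\psi$, Lemma A.1(i) gives $\mathbb E\|P_c\psi(g)\|^2\le q^{-2p-2}$. Apply Lemma A.1(ii) with $\tau=q^{-2}$, together with Markov's inequality:
$$\Pr(\psi\text{ is bad for }g)\le3p\tau+\frac{q^{-2p-2}}{\theta^2\tau^{p-1}}=\frac{3p+4^{K+1}}{q^2}.$$
Let $\Omega$ be the set of $x$ for which at most a fraction $1/(2k)$ of the $mq$ states are bad. Another use of Markov's inequality gives
$$\Pr(g\notin\Omega)\le\frac{2K(3p+4^{K+1})}{q}.$$
Choose $q_p$ so that this is less than $36^{-(p-1)}$ for $q\ge q_p$.

The parties other than $\ell$ apply the measurement of Corollary 2.3 to each of the $k$ copies, and obtain outcomes $x^{(1)},\dots,x^{(k)}\in\Omega$. Call a state *retained* if it is bad for none of these outcomes. At least $mq/2$ states are retained.

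Under a state $\psi$, party $\ell$ now holds a multiple of $\psi(x^{(1)})\otimes\dots\otimes\psi(x^{(k)})$. Let $V_c$ be the span of these vectors over the retained states of group $c$. Party $\ell$ can compute $V_c$ from the announced outcomes.

**Step 2: locating each span.** For $S\subseteq[k]$, let $\Pi_{c,S}$ act as $P_c$ on $S$ and as $\chi_c\chi_c^*$ outside $S$. For fixed $c$, these projectors are mutually orthogonal and sum to $I$. Put $\Pi_c=\sum_{|S|<2q}\Pi_{c,S}$.

In the notation of Lemma A.2, we have $I-\Pi_c\preceq\sum_{|S|=2q}(P_c)_S$. That lemma therefore gives, for every unit vector $\phi\in V_c$,
$$\|(I-\Pi_c)\phi\|^2\le2^k\lambda^{2q}=2^{-Kq}\le8^{-2q}. \tag{2}$$

**Step 3: comparing the spans.** Let $c\ne c'$ and $|S|,|S'|<2q$. At least $k-4q$ positions lie outside $S\cup S'$, so
$$\|\Pi_{c,S}\Pi_{c',S'}\|\le(1-\kappa)^{k-4q}.$$
There are at most $(eK/2)^{2q}$ subsets of $[k]$ of size less than $2q$. By (1), it follows that $\|\Pi_c\Pi_{c'}\|\le8^{-q}$. Combining this with (2), unit vectors $\phi\in V_c$ and $\phi'\in V_{c'}$ satisfy
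$$|\langle\phi,\phi'\rangle|\le\|\Pi_c\Pi_{c'}\|+\|(I-\Pi_c)\phi\|+\|(I-\Pi_{c'})\phi'\|\le3\cdot8^{-q}\le2^{-q}\le\frac1m .$$
By Lemma 2.4, party $\ell$ can exclude all retained states outside two groups. There are at least $mq/2-2q$ of these. ∎

## D. Proofs of Theorems in Section 4

*Proof of Lemma 4.1.* Put $\eta=1/(10p)$. Suppose that a vector $\chi$ on $T$ is an $\eta$-factor of both $\psi$ and $\psi'$. Let $\tilde\psi=\chi\otimes\phi$ and $\tilde\psi'=\chi\otimes\phi'$ be the approximations. For every $U\subseteq[p]$,
$$o_U(\tilde\psi,\tilde\psi')=o_{U\cap T}(\chi,\chi)\,o_{U\setminus T}(\phi,\phi')\le o_{U\setminus T}(\phi,\phi')=o_{U\cup T}(\tilde\psi,\tilde\psi').$$
The unit vectors $\psi\otimes\psi'$ and $\tilde\psi\otimes\tilde\psi'$ are within distance $2\eta$. Swaps are unitary, so passing from one pair to the other changes each overlap by at most $4\eta$. Therefore
$$o_{U\cup T}(\psi,\psi')\ge o_U(\psi,\psi')-8\eta .$$
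If two states share all the factors $\chi_1,\dots,\chi_r$, start from $U=\emptyset$ and add $T_1,\dots,T_r$ in turn. This gives $|\langle\psi,\psi'\rangle|^2\ge1-8p\eta=1/5$, so the two states are not orthogonal. ∎

*Proof of Theorem 4.2.* Put $s=n^{1/p}q/\delta$ and $\eta=2\sqrt\delta=q^{-p-1}$. For large $n$ we have $\eta\le1/(20p)$. Assume that (a) fails. For each $\ell$, choose an inclusion-maximal subfamily $\mathcal N_\ell$ that is $(1-\delta)$-separated at $\ell$. Then $|\mathcal N_\ell|<s$.

**Step 1: labels.** For each $\omega\in\mathcal N_\ell$ and $T\ni\ell$, fix a unit top eigenvector $\chi_{\omega,T}$ of $\rho_\omega^T$.

Let $\psi$ be a state outside $\bigcup_\ell\mathcal N_\ell$. By maximality, for each $\ell$ there are $\omega\in\mathcal N_\ell$ and $T\ni\ell$ with $o_T(\psi,\omega)>1-\delta$. Choose one such pair $(\omega,T)$ and call it the *label of $\psi$ at $\ell$*. There are at most $2^ps$ possible labels at each party.

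We claim that $\chi=\chi_{\omega,T}$ is an $\eta$-factor of $\psi$. The top eigenvalue of $\rho_\omega^T$ is at least $o_T(\psi,\omega)>1-\delta$, so $\rho_\omega^T\preceq\chi\chi^*+\delta I$. Hence $f:=\langle\chi,\rho_\psi^T\chi\rangle>1-2\delta$. If $\phi$ is the normalization of $(\chi^*\otimes I)\psi$, then
$$\|\psi-\chi\otimes\phi\|^2=2-2\sqrt f\le2-2f\le4\delta=\eta^2,$$
as claimed.

**Step 2: most states are nearly product.** Suppose the label of $\psi$ at some $\ell$ has a set $T$ containing another party $\ell'$. Then the sets in its labels at the $p-1$ parties other than $\ell'$ cover $[p]$. By Lemma 4.1, the index $\ell'$ and those labels determine $\psi$. There are thus at most $p(2^ps)^{p-1}$ such states.

Call the other labelled states *regular*. The label of a regular state at $\ell$ has $T=\{\ell\}$. Call a label at $\ell$ *heavy* if at least $q$ regular states carry it. At most $psq$ regular states have a label that is not heavy.

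Since $s=O_p(n^{1/p}(\log n)^{2p+3})$ and $p\ge2$,
$$ps+p(2^ps)^{p-1}+psq=o(n).$$
So, for large $n$, at least $n/2$ states are regular and have only heavy labels.

**Step 3: one side of the grid is long.** For each $\ell$, choose an inclusion-maximal set $\mathcal M_\ell$ of heavy labels whose vectors have pairwise inner products of modulus at most $1-\kappa$.

By maximality, the vector of any heavy label at $\ell$ has inner product of modulus more than $1-\kappa$ with the vector of some member of $\mathcal M_\ell$. Up to a phase, these two vectors are within distance $\sqrt{2\kappa}=1/(20p)$.

It follows that each of the states found in Step 2 has, for every $\ell$, a $\frac1{10p}$-factor coming from $\mathcal M_\ell$. By Lemma 4.1, these $p$ factors determine the state. Thus $\prod_\ell|\mathcal M_\ell|\ge n/2$, and $m:=|\mathcal M_\ell|\ge(n/2)^{1/p}$ for some $\ell$.

For each label in this $\mathcal M_\ell$, take $q$ regular states that carry it. The groups are disjoint, because a state has only one label at $\ell$. By Step 1 they form an $(m,q)$-clustered family, which proves (b). ∎

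*Proof of Theorem 4.4.* Let $e_0,e_1,\dots,e_m$ be the standard basis of $\mathbb C^{m+1}$. Choose distinct strings $\sigma(1),\dots,\sigma(N)\in[m]^p$. Let $0<\varepsilon_1\le1/3$ be a small number, to be fixed in terms of $N,m,p,k$ only. Define
$$\varepsilon_{i+1}=\varepsilon_i^{\,pk+1},\qquad u_i=\bigotimes_{\ell=1}^p\big(e_{\sigma_\ell(i)}+\varepsilon_ie_0\big).$$

**Step 1: restoring orthogonality.** For $i<j$, the strings $\sigma(i)$ and $\sigma(j)$ differ somewhere, so
$$0\le\langle u_i,u_j\rangle=\prod_\ell\big(\mathbf 1_{\sigma_\ell(i)=\sigma_\ell(j)}+\varepsilon_i\varepsilon_j\big)\le2^p\varepsilon_{i+1}.$$
For small $\varepsilon_1$, the Gram matrix of $u_1,\dots,u_N$ is at least $I/2$. Let $v_i$ be the component of $u_i$ orthogonal to $\operatorname{span}\{u_j:j>i\}$. The $v_i$ are nonzero and pairwise orthogonal, and
$$\|u_i-v_i\|^2\le2\sum_{j>i}|\langle u_j,u_i\rangle|^2\le2N4^p\varepsilon_{i+1}^2 .$$
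Since $\|v_i\|\le\|u_i\|\le2^{p/2}$, there is a constant $B=B(N,p,k)$ such that
$$\|u_i^{\otimes k}-v_i^{\otimes k}\|\le B\,\varepsilon_i^{\,pk+1}. \tag{3}$$
Put $D=(m+1)^{pk}$, and take $\varepsilon_1$ small enough that also $B\varepsilon_1<2^{-pk}D^{-1/2}$. Our states are $\psi_i=v_i/\|v_i\|$.

**Step 2: choosing an outcome.** Refine a given separable measurement to $I=\sum_jw_jy_jy_j^*$. Here $w_j>0$, and each $y_j$ is a unit vector that is a product across the $p$ parties. Taking the trace, and evaluating at $e_0^{\otimes pk}$, we get
$$\sum_jw_j=D,\qquad\sum_jw_j|\langle y_j,e_0^{\otimes pk}\rangle|^2=1 .$$
Hence one of these vectors, say $y=x_1\otimes\dots\otimes x_p$, satisfies
$$\prod_\ell|\langle x_\ell,e_0^{\otimes k}\rangle|\ge D^{-1/2}. \tag{4}$$
The outcome containing $y$ can exclude $\psi_i$ only if $\langle y,v_i^{\otimes k}\rangle=0$.

**Step 3: counting roots.** For $\ell\in[p]$ and $c\in[m]$, consider the polynomial
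$$Q_{\ell,c}(z)=x_\ell^*\,(e_c+ze_0)^{\otimes k}.$$
It has degree $k$, with leading coefficient $x_\ell^*e_0^{\otimes k}\ne0$. These polynomials have at most $pmk$ roots in total.

The open discs $|z-\varepsilon_i|<\varepsilon_i/2$ are disjoint, because $\varepsilon_{i+1}\le\varepsilon_i/3$. So at least $N-pmk$ of them contain no root. For each such $i$, factoring the polynomials and using (4) gives
$$|\langle y,u_i^{\otimes k}\rangle|=\prod_\ell|Q_{\ell,\sigma_\ell(i)}(\varepsilon_i)|\ge D^{-1/2}(\varepsilon_i/2)^{pk}>B\,\varepsilon_i^{\,pk+1}.$$
By (3), $\langle y,v_i^{\otimes k}\rangle\ne0$. The outcome therefore excludes at most $pmk$ states. ∎

*Proof of Theorem 1.1.* In a perfect discrimination, every outcome excludes at least $N-1$ states. Theorem 4.4 with $m=\lceil N^{1/p}\rceil$ then forces $pmk\ge N-1$. This is the lower bound.

For the upper bound, suppose that $n$ candidates remain, where $n$ exceeds a sufficiently large constant $n_p$. Apply Theorem 4.2.

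- In case (a), we have $\ln n\le q$ and $\ln(1/(1-\delta))\ge\delta$. So Theorem 3.2 uses at most $\lceil A_pq/\delta\rceil$ copies and excludes at least $n^{1/p}q/\delta-2$ states.
- In case (b), we have $q\ge q_p$ and $2\le m\le n\le2^q$. So Theorem 3.4 uses $K_pq$ copies and excludes at least $\big(\tfrac12(n/2)^{1/p}-2\big)q$ states.

Hence there is a constant $C'_p$ such that a stage taking the number of candidates from $n$ to $n'$ has $n'<n$ and uses at most
$$C'_p\,(n-n')\,n^{-1/p}\le C'_p\int_{n'}^{n}z^{-1/p}\,dz$$
copies. Along every sequence of outcomes, these stages use at most $C'_p\frac p{p-1}N^{1-1/p}$ copies in total.

Once at most $n_p$ candidates remain, the two-state theorem of Walgate et al. finishes with fewer than $n_p$ further copies. The true state is never excluded, so the output is correct with certainty. ∎

## E. Proofs of Theorems in Section 5

*Proof of Corollary 5.1.* For distinct members of the family, Cauchy–Schwarz gives $o_{\{2\}}\le2^{-E}$, and orthogonality gives $o_{\{1,2\}}=0$. The family is therefore $2^{-E}$-separated at party $2$. Theorem 3.2 leaves at most two candidates, and one more copy distinguishes them. ∎

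*Proof of Theorem 5.2.* Write $\psi_i=d^{-1/2}\sum_{a=1}^d e_a\otimes W_ie_a$ with $W_i$ unitary. Then $\operatorname{Tr}W_i^*W_j=0$ for $i\ne j$, and $N\le d^2$. With five copies and an outcome $x\ne0$ of the first party, the second party holds a multiple of $W_i^{\otimes5}u$, where $u=\bar x/\|x\|$. The inner products of these unit vectors are
$$h_{ij}(u)=\langle u,(W_i^*W_j)^{\otimes5}u\rangle .$$
For Gaussian $x$, the vector $u$ is uniform on the unit sphere of $\mathbb C^{d^5}$. For $i\ne j$, the function $h_{ij}$ has mean zero and is $2$-Lipschitz.

Lévy's inequality (see Ledoux, 2001) states that a real $L$-Lipschitz function on the unit sphere of $\mathbb C^D$ deviates from its mean by more than $t$ with probability at most $2\exp(-\gamma Dt^2/L^2)$, for an absolute constant $\gamma>0$. Applying it to the real and imaginary parts of each $h_{ij}$ gives
$$\Pr\Big(\max_{i\ne j}|h_{ij}(u)|>d^{-2}\Big)\le4d^4e^{-\gamma d/8}.$$
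This is less than $1/36$ for large $d$.

By Theorem 2.2, the first party can measure so that every outcome satisfies $|h_{ij}|\le d^{-2}\le1/N$ for all $i\ne j$. After receiving the outcome, the second party applies Lemma 2.4 and is left with at most two candidates. That party then starts the two-state protocol on the sixth copy, and sends the pair and the result to the first party, who identifies the state. ∎
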